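# A Parity Obstruction to Flat Orthogonal Waveforms for MIMO Radars With Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—For MIMO radars with matrix completion, Sun and Petropulu proposed orthogonal waveforms in which every snapshot across the transmit array has a flat spectrum. This paper asks how nearly that condition can be met over the whole field of view, with $M\ge3$ antennas at half-wavelength spacing and $N$ symbols. It can be met exactly only if $M$ divides $N$. If $M$ is even and $N$ is odd, a winding number forces the worst-case single-target coherence above $1+1/(MN)$. For $N\ge C_0M$, with $C_0$ an absolute constant, the excess $1/(MN)$ is asymptotically exact as $M\to\infty$, whereas for all other parities the least excess is exponentially small in $M$. For those other parities and $N\ge C_0M^2$, the least excess is $[\Theta(r/N)]^{(M-1)/2}$, where $r=N\bmod M$. For $M\ge12$ and $N\ge C_0M$, the same invariant produces a family of non-global local minima of the least-squares design objective on a fine uniform grid of spatial frequencies.**

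***Index Terms*—Complex Stiefel manifold, flat polynomials, Huffman sequences, matrix completion, MIMO radar, winding number.**

## I. Introduction

A colocated multiple-input multiple-output (MIMO) radar that observes few targets produces a data matrix of low rank. A MIMO radar with matrix completion (MIMO-MC) collects only part of this matrix and computes the rest [2], [3]. The number of entries required by the recovery guarantees grows with the coherence of the matrix [4]–[6].

Sun and Petropulu [1] bounded the coherence in terms of the transmit waveforms. Among orthogonal waveforms, their bound is smallest when each snapshot has a flat spatial spectrum. They searched for such waveforms by descent on the complex Stiefel manifold, and found that on fine grids the objective may stall at a positive value. This raises a question: *how flat can all the snapshots of $M$ orthogonal waveforms of length $N$ be?*

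We measure flatness by the worst-case single-target coherence, whose ideal value is one, and denote its least value by $\mu_\star(M,N)$. Let $r=N\bmod M$. Switching on one antenna at a time gives $\mu_\star-1\le r/(N-r)$. Modulating an ultraflat polynomial of Kahane [7] by the DFT matrix gives $\mu_\star-1=O(M^{-1/9+\varepsilon})$, by the estimate of Bombieri and Bourgain [8]. No constant-modulus design can go below $2/M$ (see Section III). A single Huffman sequence [9] can be exponentially flat, but orthogonality couples the $N$ snapshots through $M^2$ real equations.

The answer depends on parity. Call $(M,N)$ *obstructed* if $M$ is even and $N$ is odd. We show that there are absolute constants $C$ and $C_0\ge2C$ such that, for $M\ge3$ and $N\ge C_0M$,

$$\frac1{MN-1}\le\mu_\star-1\le\frac1{(M-1)N-1}+\Big(\frac{CM}{N}\Big)^{M/6}\quad\text{if obstructed},$$

$$\Big(\frac r{144N}\Big)^{(M-1)/2}\le\mu_\star-1\le\Big(\frac{CM}{N}\Big)^{M/6}\quad\text{otherwise}.$$

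The lower bounds hold for all $N\ge M$. When $N\ge C_0M^2$, the second upper bound improves to $(Cr/N)^{(M-1)/2}$. For a large even array with long codes, one extra symbol can therefore change the best accuracy from polynomial to exponential in $M$. For $M\ge12$ and $N\ge C_0M$, we also exhibit non-global local minima of the objective of [1] on a fine uniform grid of spatial frequencies, and evaluate them. We do not compute $C_0$, and our constructions do not cover $N<C_0M$.

Several ingredients have precedents. The expression of a winding number through Fourier coefficients is discussed by Brezis [10]. An integrality obstruction of a similar kind occurs in Kadison's theorem on diagonals of projections [11]. Our rounding step is a form of second-order sigma-delta quantization [12], and the use of a degree to trap local minimizers is familiar from Ginzburg–Landau theory [13]. The main work here is to cancel the cross-correlations to exponential accuracy even when the number of snapshots per antenna stays bounded.

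Section II gives the background and Section III the lower bounds. The waveforms are constructed in Section IV. Section V treats local minima, and Section VI concludes.

*Notation:* The symbols $\int$ and $\|\cdot\|_\infty$ denote the mean and the maximum modulus on the unit circle, and $[z^k]$ extracts a coefficient. A bold lowercase letter is the coefficient vector of the corresponding function. The matrix norm is the spectral norm. A sequence $X=(X_b)_{b\in\mathbb Z}$ is identified with $\sum_bX_bt^b$, has norms $|X|_1$ and $|X|_\infty$, and has second difference $(\Delta X)_b=X_{b-1}-2X_b+X_{b+1}$. Implied constants in the theorems and proofs are absolute. Throughout, $N\ge M\ge3$ and

$$c=N/M,\qquad n=M-1,\qquad \bar m=n/2,\qquad Q=N(M^2-1)/12 .$$

## II. Background

### A. Coherence and Snapshot Polynomials

We use the model of [1, Sec. II-B], with a uniform linear transmit array at half-wavelength spacing. The waveform matrix $\mathbf S\in\mathbb C^{N\times M}$ satisfies $\mathbf S^H\mathbf S=\mathbf I$, and its amplitudes are otherwise free. The normalized spectrum of the $i$-th snapshot at spatial frequency $\alpha\in[-1/2,1/2]$ is

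$$u_i(z)=\sqrt c\sum_{m=0}^{n}[\mathbf S]_{im}z^m,\qquad z=e^{-j2\pi\alpha}.$$

Orthogonality is equivalent to

$$\sum_{i=1}^N\mathbf u_i\mathbf u_i^H=c\,\mathbf I. \tag{1}$$

In particular, $\sum_i|u_i|^2=N$ on the circle. The flatness condition of [1, eq. (11)] is $|u_i|\equiv1$ for all $i$.

For one target, the row space $V$ of the data matrix has coherence $\max_i|u_i(z)|^2$. We therefore define

$$\mu(\mathbf S)=\max_i\|u_i\|_\infty^2,\qquad \mu_\star=\min_{\mathbf S^H\mathbf S=\mathbf I}\mu(\mathbf S).$$

For several targets in one range bin, with transmit steering matrix $\mathbf A$, the estimates in [1, eqs. (16), (17), (20)] give $\mu(V)\le\mu(\mathbf S)M/\lambda_{\min}(\mathbf A^H\mathbf A)$.

We also consider

$$F(\mathbf S)=\sum_{i=1}^N\int\big(|u_i|^2-1\big)^2.$$

On $L\ge2M-1$ equispaced points of the circle, the design objective of [1, eq. (32)] equals $LF/c^2$.

### B. Restoring Orthogonality

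It is enough to satisfy (1) approximately.

*Lemma 1:* Let $p_1,\dots,p_N$ be polynomials of degree at most $n$ with $\|p_i\|_\infty\le4$. Suppose that $\mathbf G=c^{-1}\sum_i\mathbf p_i\mathbf p_i^H$ satisfies $\|\mathbf G-\mathbf I\|\le\epsilon\le1/2$. Then there is an orthogonal waveform matrix with $\|u_i-p_i\|_\infty\le4\sqrt M\epsilon$ for all $i$.

*Proof:* Take $\mathbf u_i=\mathbf G^{-1/2}\mathbf p_i$. Then use $\|\mathbf G^{-1/2}-\mathbf I\|\le\epsilon$ and the Cauchy–Schwarz inequality. □

## III. Lower Bounds on the Coherence

### A. The Winding Index

Suppose that no $u_i$ vanishes on the circle, and let $d_i$ be the number of zeros of $u_i$ inside it. Define the *index*

$$\nu(\mathbf S)=\sum_{i=1}^Nd_i-N\bar m .$$

The index is an odd multiple of $1/2$ when $(M,N)$ is obstructed, and an integer otherwise.

*Lemma 2:* Let $\tau_i=\Re\{zu_i'/u_i\}-\bar m$. Then $\sum_i\int\tau_i=\nu(\mathbf S)$, and at each point of the circle

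$$\sum_i|u_i|^2\tau_i=0,\qquad \sum_i|u_i|^2\tau_i^2\le Q .$$

*Proof:* The first claim is the argument principle. By (1),

$$\sum_i\bar u_i(zu_i'-\bar mu_i)=c\sum_m(m-\bar m)=0,$$

$$\sum_i|zu_i'-\bar mu_i|^2=c\sum_m(m-\bar m)^2=Q.$$

These give the other two claims. □

### B. The Bounds

*Theorem 1: (Limits of Flatness): Let $N\ge M\ge3$.*

*(a) $\mu_\star=1$ if and only if $M$ divides $N$.*

*(b) If $(M,N)$ is obstructed, then $\mu_\star\ge1+1/(MN-1)$.*

*(c) In all cases, $\mu_\star\ge1+(r/(144N))^{(M-1)/2}$.*

*Proof of Theorem 1:* Fix $\mathbf S$, and write $\mu=\mu(\mathbf S)=1+\eta$.

*1) Exact Flatness:* If $\eta=0$, then $\sum_i|u_i|^2=N$ forces $|u_i|\equiv1$. Such a polynomial is a monomial, since otherwise the product of its extreme nonzero coefficients would give a nonconstant term of $|u_i|^2$. By (1), each exponent then occurs $c$ times, so $c$ is an integer. Conversely, $c$ copies of each monomial satisfy (1).

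*2) The Parity Bound:* Put $x=N\eta/\mu$. The claim is equivalent to $x\ge1/M$, so we may assume $x<1$. The nonnegative functions $\mu-|u_i|^2$ sum to $\mu x$. Hence $|u_i|^2\ge\mu(1-x)>0$, and the index is defined.

Bernstein's inequality, $|zu_i'-\bar mu_i|\le\bar m\|u_i\|_\infty$, gives $|\tau_i|\le\bar m/\sqrt{1-x}$. By Lemma 2,

$$\frac\mu2\le\mu|\nu(\mathbf S)|=\Big|\sum_i\int(\mu-|u_i|^2)\tau_i\Big|\le\frac{\mu x\bar m}{\sqrt{1-x}} .$$

Thus $1-x\le\sqrt{1-x}\le(M-1)x$, as required.

*3) The Remainder Bound:* Assume $r\ge1$, and let $\rho^2=r/(36N)$, so that $\rho\le1/6$. Put $w_i=u_i/\sqrt\mu$ and

$$T_i(z)=1-w_i(z)\overline{w_i(1/\bar z)},\qquad \epsilon_i=\|T_i\|_\infty.$$

Since $T_i\ge0$ on the circle, each of its coefficients is at most $\int T_i$ in modulus. Therefore $\sum_i\epsilon_i\le2MN\eta$. The maximum principle for $z^nT_i$ shows that every zero $z_0$ of $w_i$ in the closed disc satisfies $|z_0|^n\le\epsilon_i$.

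We split the sum $\sum_i|w_i(0)|^2=c/\mu$ into three classes.

* If $w_i$ has no zero in the closed disc, then $1-\epsilon_i\le|w_i(0)|^2\le1$. Let $Z$ be the number of such indices.
* If $w_i$ has such a zero and $\epsilon_i>\rho^n$, the Schwarz lemma gives $|w_i(0)|^2\le\epsilon_i^{2/n}\le\epsilon_i\rho^{2-n}$.
* Otherwise $w_i$ has $d\ge1$ zeros in the disc, all of modulus at most $\rho$. Factoring out their Blaschke product gives $|w_i(0)|\le\rho^d$ and $|w_i(1/2)|^2\ge\frac{15}{16}(2/7)^{2d}$. By (1), $\sum_i|w_i(1/2)|^2\le4c/3$. This class therefore contributes at most $18c\rho^2=r/(2M)$.

If $Z>c$, then $1/M\le Z-c\le2MN\eta$. If $Z\le c$, then $Z\le c-r/M$, and hence

$$\frac r{2M}\le c\eta+2MN\eta\rho^{2-n}\le3MN\eta\rho^{2-n}.$$

In both cases $\eta\ge18M^{-3}\rho^n\ge(\rho/2)^n$, which is (c). □

*Remarks*

*1) Finite Grids:* Flatness at $2M-1$ distinct points of the circle implies flatness everywhere. Thus the objective in the experiment of [1] with $M=40$, $N=64$ and 181 angles cannot reach zero.

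*2) Constant Modulus:* Suppose that all entries of $\mathbf S$ have equal modulus. Averaging $|u_i|^2$ over rotations by the $n$-th roots of unity leaves $1+(2/M)\Re\{\omega z^n\}$ with $|\omega|=1$. Hence $\mu(\mathbf S)\ge1+2/M$.

## IV. Waveform Design for Long Codes

We begin with an antenna-switching pattern in which antenna $m$ is used an integer number $N_m$ of times. Some monomial snapshots are then replaced by all-pass responses, which transfer fractional amounts of power to neighboring antennas.

### A. Rounding and All-Pass Snapshots

Let $\mathcal I=\{1,\dots,M-2\}$.

*Lemma 3:* Let $y_0,\dots,y_n$ be real, with $\sum_my_m=N$ and $\sum_mmy_m\in\mathbb Z$. Let $v$ be any real sequence supported on $\mathcal I$ with

$$v_b\equiv\sum_{m<b}(b-m)y_m\pmod 1,\qquad b\in\mathcal I. \tag{2}$$

Then the numbers $N_m=y_m-(\Delta v)_m$ are integers, with $\sum_mN_m=N$ and $\sum_mmN_m=\sum_mmy_m$.

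*Proof:* The right side of (2) has second difference $y$. It vanishes for $b\le0$ and is an integer for $b\ge n$. Thus (2) holds for all $b$, and the $N_m$ are integers. Finally, $\Delta v$ has zero sum and zero first moment. □

For $m\in\mathcal I$, let $D_m=\min\{m,n-m\}$. Set $\sigma_m=-1$ if $m\le\bar m$, and $\sigma_m=1$ otherwise. Let $q_m$ be a polynomial of degree at most $D_m$, with $q_m(0)=1$ and no zero in the closed disc. On the circle, define

$$\psi_m=\log q_m,\quad \phi_m=\sigma_m(\psi_m-\bar\psi_m),\quad h_m=z^me^{\phi_m}=z^m(q_m/\bar q_m)^{\sigma_m}. \tag{3}$$

Then $|h_m|\equiv1$. If $\sigma_m=-1$, then $h_m$ has no negative exponents. If $\sigma_m=1$, it has no exponent above $n$. In either case, each exponent of $h_m$ outside $[0,n]$ lies more than $M/2$ from $m$.

### B. Cancellation of the Cross-Correlations

Let $\mathcal K$ be the set of positive multiples of 3 not exceeding $M/3$. Put

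$$I_k=\{k,\dots,n-k\},\qquad E_k=1-t^{-k}.$$

Multiplication by $-E_1E_{-1}$ is the operator $\Delta$.

Fix $\Lambda\ge1$. For a family $\xi=(\xi_m)_{m\in\mathcal I}$ with $\xi_m=\sum_{k\ne0}\xi_{m,k}z^k$, let

$$\|\xi\|_\Lambda=\sum_{k\ne0}k^2\Lambda^{|k|}\max_m|\xi_{m,k}| .$$

For $s$ such families, let

$$\Pi(\xi^1,\dots,\xi^s)=\sum_{m\in\mathcal I}t^m\prod_{l=1}^s\big(\xi^l_m(z)-\xi^l_m(z/t)\big).$$

The next lemma, proved in the Appendix, expresses the nonlinear errors through the corrections available to us. Its constant depends on neither $M$ nor $\Lambda$.

*Lemma 4:* For $s\ge2$ there is a multilinear map $\mathcal D(\xi^1,\dots,\xi^s)=(X_0,(X_k,Y_k)_{k\in\mathcal K})$ with the following properties. Its components are sequences tending to zero at $\pm\infty$, each $Y_k$ is supported on $I_k$, and

$$[z^0]\Pi=E_1E_{-1}X_0,\qquad [z^k]\Pi=E_kX_k+E_1E_{k-1}Y_k .$$

Moreover, for an absolute constant $C'$,

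$$\Lambda^2|X_0|_\infty+\sum_{k\in\mathcal K}k^2\Lambda^k\big(|X_k|_\infty+|Y_k|_\infty\big)\le (C')^s\prod_l\|\xi^l\|_\Lambda . \tag{4}$$

We can now approximate nearly uniform power profiles that have an integer first moment.

*Lemma 5:* There is an absolute constant $C_1$ with the following property. Let $c\ge C_1$ and $\epsilon=(C_1/c)^{M/6}$. Let $y_0,\dots,y_n\in[c/2,2c]$ satisfy $\sum_my_m=N$ and $\sum_mmy_m\in\mathbb Z$. Then there are polynomials $p_1=1,p_2,\dots,p_N$ of degree at most $n$ with

$$\big\||p_i|-1\big\|_\infty\le\epsilon,\qquad \Big\|\sum_i\mathbf p_i\mathbf p_i^H-\mathrm{diag}(y)\Big\|\le c\epsilon . \tag{5}$$

In addition, there are integers $d_i\in[0,n]$ such that

$$\sum_id_i=\sum_mmy_m,\qquad \sum_i(d_i-\bar m)^2\le\sum_my_m(m-\bar m)^2, \tag{6}$$

$$\sum_m(1+|m-d_i|)\,\big|[z^m](p_i-z^{d_i})\big|=O(c^{-1/2}). \tag{7}$$

*Proof:* The proof has four parts.

*1) The Unknowns:* Apply Lemma 3 with $v_m\in[1,2)$ on $\mathcal I$. Set

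$$P=\lfloor c/12\rfloor,\qquad \Lambda=\beta\sqrt{3P}.$$

Here $\beta$ is a small absolute constant, and $C_1$ is chosen afterwards, large enough that $\Lambda\ge1$. In (3), take $q_m=1+x_m$, where

$$x_m=x_{m,1}z+\tilde x_m,\qquad \tilde x_m=\sum_{k\in\mathcal K:\ m\in I_k}\big(x_{m,k-1}z^{k-1}+x_{m,k}z^k\big),$$

and $x_{m,1}$ is real. Then $\deg q_m\le D_m$. We let $x$ range over the closed set

$$\mathcal B=\big\{x:\ \beta/2\le\Lambda x_{m,1}\le2\beta\ \text{ for all }m,\quad \|\tilde x\|_\Lambda\le\beta^{3/2}\big\}.$$

For families of power series without constant term, $\|\xi\xi'\|_\Lambda\le4\|\xi\|_\Lambda\|\xi'\|_\Lambda$. The logarithmic series therefore converges on $\mathcal B$, and $\psi-x$ has norm $O(\beta^2)$ and Lipschitz constant $O(\beta)$.

Split $\phi=\phi^a+\phi^b+\phi^c$, where

$$\phi^a_m=\sigma_mx_{m,1}(z-z^{-1}),\qquad \phi^b_m=\sigma_m\big(\tilde x_m-\overline{\tilde x_m}\big).$$

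The three parts have norms $O(\beta)$, $O(\beta^{3/2})$ and $O(\beta^2)$. Their Lipschitz constants are $O(1)$, $O(1)$ and $O(\beta)$.

*2) The Equations:* Let $\mathbf e_m$ be the $m$-th unit vector, and consider the doubly infinite Hermitian matrix

$$\mathbf H=\sum_{m\in\mathcal I}(\mathbf h_m\mathbf h_m^H-\mathbf e_m\mathbf e_m^H).$$

Its $k$-th diagonal is $H_k=\sum_b[\mathbf H]_{b+k,b}t^b$. Expanding $h_m(z)\overline{h_m(z/t)}$ for $|z|=|t|=1$ gives

$$H_k=[z^k]\sum_{s\ge1}\frac1{s!}\Pi(\phi,\dots,\phi),$$

where the $s$-th term has $s$ arguments. We keep $\Pi(\phi)$, $\frac12\Pi(\phi^a,\phi^a)$ and $\Pi(\phi^a,\phi^b)$ explicit, and apply Lemma 4 to the rest. Thus let $(X_0,(X_k,Y_k))$ be

$$\tfrac12\mathcal D(\phi^b+\phi^c,\phi^b+\phi^c)+\mathcal D(\phi^a,\phi^c)+\sum_{s\ge3}\frac1{s!}\mathcal D(\phi,\dots,\phi).$$

In the norm on the left of (4), this is $O(\beta^3)$, with Lipschitz constant $O(\beta^{3/2})$ on $\mathcal B$. Since $x_{m,k+1}=0$ for $k\in\mathcal K$, we obtain

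$$H_0=\Delta\Big(\sum_{m\in\mathcal I}x_{m,1}^2t^m-X_0\Big),$$

$$H_k=E_k\Big(\sum_{m\in\mathcal I}\sigma_m\psi_{m,k}t^m+X_k\Big)+E_1E_{k-1}\Big(\sum_{m\in I_k}x_{m,1}x_{m,k-1}t^m+Y_k\Big).$$

As $H_0$ has real coefficients, we may replace $X_0$ by its real part. Consider the system

$$\begin{aligned}
x_{m,1}&=\big(v_m/(3P)+X_{0,m}\big)^{1/2}, && m\in\mathcal I,\\
x_{m,k-1}&=-Y_{k,m}/x_{m,1}, && k\in\mathcal K,\ m\in I_k,\\
x_{m,k}&=-(\psi_{m,k}-x_{m,k})-\sigma_mX_{k,m}, && k\in\mathcal K,\ m\in I_k .
\end{aligned}$$

The first right side, multiplied by $\Lambda$, is $(\beta^2v_m+O(\beta^3))^{1/2}\in[\beta/2,2\beta]$. The other two have total norm $O(\beta^2)$, because $\Lambda x_{m,1}\ge\beta/2$. All three have Lipschitz constant $O(\beta^{1/2})$. For small $\beta$ they define a contraction of $\mathcal B$ into itself.

At its fixed point,

$$H_0=\Delta v/(3P)+\Delta W_0,\qquad H_k=E_kW_k\quad(k\in\mathcal K). \tag{8}$$

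Here $W_0$ vanishes on $\mathcal I$, each $W_k$ vanishes on $I_k$, and all of them tend to zero at $\pm\infty$.

*3) The Ends of the Array:* The weight $(1+|k|)\Lambda^{|k|}$ is submultiplicative, so

$$\sum_k(1+|k|)\Lambda^{|k|}\big|[z^k](e^{\phi_m}-1)\big|\le e^{2\|\phi\|_\Lambda}-1\le1. \tag{9}$$

Without the factor $\Lambda^{|k|}$, the same argument gives the bound $1/\Lambda$. By the observation after (3),

$$\sum_{b\notin[0,n]}(1+|b-m|)\,|h_{m,b}|\le\Lambda^{-M/2}. \tag{10}$$

Hence the entries of $\mathbf H$ outside $[0,n]^2$ have total modulus at most $4M\Lambda^{-M/2}$.

For $k\in\mathcal K$, summing (8) from either end gives

$$W_{k,b}=-\sum_{l\ge1}H_{k,b-lk}\quad(b<k),\qquad W_{k,b}=\sum_{l\ge0}H_{k,b+lk}\quad(b>n-k).$$

Both sums involve only entries outside $[0,n]^2$. Similarly, $W_{0,b}=\sum_{l<b}(b-l)H_{0,l}$ for $b\le0$, with the reflected formula for $b\ge n$. By (10), $W_0$ and all the $W_k$ are therefore $O(M\Lambda^{-M/2})$.

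Finally, (9) shows that every entry on a diagonal with $|k|>M/3$ is $O(M\Lambda^{-M/3})$.

*4) The Snapshots:* For $m\in\mathcal I$, take $P$ copies of each of the three functions

$$z^m\exp\phi_m(e^{j2\pi s/3}z),\qquad s=0,1,2,$$

truncated to exponents in $[0,n]$. Add $N_m-3P$ copies of $z^m$. This number is nonnegative because $N_m\ge c/2-4$. For $m=0$ and $m=n$, take $N_m$ copies of $z^m$. Give all these snapshots the label $d_i=m$.

The three rotations cancel every diagonal whose index is not divisible by 3. By (8) and Part 3, $\sum_i\mathbf p_i\mathbf p_i^H$ differs from $\mathrm{diag}(N_m+(\Delta v)_m)=\mathrm{diag}(y)$ by $O(cM^2\Lambda^{-M/3})$ in norm. Since $\Lambda^2$ is comparable to $c$, this and (10) give (5) for large $C_1$.

Relation (6) follows from Lemma 3 and from $\sum_m(m-\bar m)^2(\Delta v)_m=2\sum_mv_m\ge0$. Relation (7) follows from the sentence after (9). □

### C. The Attainable Coherence

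*Theorem 2: (Coherence for Long Codes): There are absolute constants $C$ and $C_0\ge2C$ such that the following hold for $M\ge3$ and $N\ge C_0M$.*

*(a) If $(M,N)$ is not obstructed, then $\mu_\star\le1+(CM/N)^{M/6}$.*

*(b) If $(M,N)$ is obstructed, then*

$$\mu_\star\le1+\frac1{(M-1)N-1}+\Big(\frac{CM}N\Big)^{M/6}.$$

*(c) If $(M,N)$ is not obstructed and $N\ge C_0M^2$, then $\mu_\star\le1+(Cr/N)^{(M-1)/2}$.*

*Proof of Theorem 2:* Fixed powers of $M$ will be absorbed into $C^{M/6}$ or $C^{n/2}$.

*1) Unobstructed Pairs:* The profile $y_m=c$ has first moment $N\bar m\in\mathbb Z$. Lemmas 5 and 1 give snapshots with $|u_i|=1+O(\sqrt M\epsilon)$, which proves (a).

*2) Obstructed Pairs:* Put $c'=(N-1/n)/M$. Let $y_0=c'+1/n$, and $y_m=c'$ for $m\ge1$. This profile has sum $N$ and first moment $(Nn-1)/2\in\mathbb Z$.

Apply Lemma 5, replace $p_1=1$ by $\sqrt{1-1/n}$, and multiply every $p_i$ by $\sqrt{c/c'}$. Lemma 1 then gives $\mu_\star\le c/c'+O(\sqrt M\epsilon)$. Since $c/c'=1+1/(Nn-1)$, this is (b).

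*3) Huffman Snapshots:* For (c) we may assume $r\ge1$. Apply Lemma 3 with $y_m=c$ and $v_b\in(0,1]$ on $\mathcal I$. The right side of (2) is congruent to $\sum_{m>b}(m-b)c$, so $v_b\equiv(r/M)D_b(D_b+1)/2$. Hence

$$1/M\le v_b\le(r/M)D_b^2 . \tag{11}$$

Let $R=\lfloor c/2\rfloor\ge M$. For parameters $0\le a_m\le4\sqrt{v_m/R}$, put $\rho_m=a_m/D_m$ and use (3) with

$$q_m(z)=\prod_{l=0}^{D_m-1}\big(1-\rho_me^{j2\pi l/n}z\big).$$

By (11), $\rho_m\le\rho:=\sqrt{48r/N}$. The polynomial $q_m$ divides $1-(\rho_mz)^n$. Multiply $h_m$ by $1-(\rho_mz)^n$ if $\sigma_m=-1$, and by its conjugate otherwise. The result $p_m$ is a polynomial of degree at most $n$, namely a Huffman sequence, and $\|p_m-h_m\|_\infty\le\rho^n$.

We have $|\psi_{m,k}|\le a_m^k$ and

$$|\psi_{m,1}|=\rho_m\frac{\sin(\pi D_m/n)}{\sin(\pi/n)}\ge\frac2\pi a_m .$$

Exponentiating in the weighted $\ell^1$ algebra with weight $(4a_m)^{-|k|}$ gives $|h_{m,m+k}|\le2(4a_m)^{|k|}$. Also $h_{m,m+1}=\phi_{m,1}+O(a_m^2)$, so $|h_{m,m+1}|\ge a_m/2$.

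The numbers $\pi_m(l)=|h_{m,l}|^2$ form a probability distribution. Its mean is $m$, since $\int z\phi_m'=0$. Define

$$G_m(b)=\begin{cases}\sum_{l>b}(l-b)\pi_m(l),& b\ge m,\\ \sum_{l<b}(b-l)\pi_m(l),& b\le m.\end{cases}$$

Then $G_m\ge0$ and $\Delta G_m=\pi_m-\mathbf e_m$. The coefficient estimates give

$$G_b(b)\ge a_b^2/4,\qquad R\sum_{m\ne b}G_m(b)=O(1/R)\le1/M .$$

For $b\in\mathcal I$, the continuous function $R\sum_mG_m(b)-v_b$ is thus nonpositive on the face $a_b=0$ of the parameter box and nonnegative on the opposite face. By the Poincaré–Miranda theorem [14], functions with these sign conditions have a common zero. Fix one.

For $b\notin\mathcal I$, $G_m(b)$ involves only $l\notin[0,n]$. The mass of $\pi_m$ there is at most $\rho^{2n}$, and its variance is at most one. So $G_m(b)\le\rho^n$ by the Cauchy–Schwarz inequality.

For $m\in\mathcal I$, take the $R$ rotations $p_m(e^{j2\pi s/R}z)$ and $N_m-R$ copies of $z^m$. For $m=0$ and $m=n$, take $N_m$ copies of $z^m$. Since $R\ge M$, the sum of the outer products is diagonal. Its entries are

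$$N_b+(\Delta v)_b+O(cM\rho^n)=c+O(cM\rho^n).$$

Lemma 1 gives $\mu_\star\le1+O(M^{3/2}\rho^n)$, which proves (c). □

*Remarks*

*1) Obstructed Pairs:* Theorems 1 and 2 give $MN(\mu_\star-1)\to1$ as $M\to\infty$, uniformly over obstructed pairs with $N\ge C_0M$.

*2) Other Pairs:* For unobstructed pairs with $r\ge1$ and $N\ge C_0M$, the order of $-\log(\mu_\star-1)$ is $M\log(N/M)$ whenever $r\ge\delta M$ or $N\ge M^{1+\delta}$, for fixed $\delta>0$. For fixed $M\ge3$, the excess along these pairs has exact order $N^{-(M-1)/2}$.

## V. Local Minima of the Design Objective

The index cannot change along a path on which $F$ stays small. It therefore separates the nearly flat waveforms into classes.

*Theorem 3: (Local Minima): There are absolute constants $C_0$ and $\delta_0>0$ with the following property. Let $M\ge12$ and $N\ge C_0M$. For every $\nu\in\mathbb Z+N(M-1)/2$ with $0<|\nu|\le\delta_0\sqrt{MN}$, the function $F$ has a local minimizer on the complex Stiefel manifold with index $\nu$ and value*

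$$\frac{12\nu^2}{N(M^2-1)}\Big(1+O\Big(\frac{|\nu|}{\sqrt{MN}}\Big)\Big). \tag{12}$$

*Those with $|\nu|\ge1$ are not global minimizers. If $(M,N)$ is obstructed, the global minimum is given by (12) with $\nu=1/2$.*

*Proof of Theorem 3:* We bound $F$ on each class from both sides and then minimize over the class.

*1) Lower Bound:* The function $|u_i|^2-1$ has fewer than $2M$ coefficients, so its modulus is at most $\sqrt{2MF}$. Hence the index is defined and locally constant where $F<1/(2M)$. By Lemma 2, $\nu(\mathbf S)=\sum_i\int(1-|u_i|^2)\tau_i$. The Cauchy–Schwarz inequality then gives

$$F(\mathbf S)\ge\frac{\nu(\mathbf S)^2}Q\Big(1-\sqrt{2MF(\mathbf S)}\Big). \tag{13}$$

*2) Upper Bound:* Put $\kappa=\nu/Q$ and $y_m=c(1+\kappa(m-\bar m))$. For $\delta_0\le1$, this profile lies in $[c/2,2c]$, and

$$\sum_my_m=N,\qquad \sum_mmy_m=N\bar m+\nu\in\mathbb Z,\qquad \sum_my_m(m-\bar m)^2=Q.$$

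Apply Lemma 5, multiply the coefficient of $z^m$ in every $p_i$ by $\sqrt{c/y_m}$, and apply Lemma 1.

For $M\ge12$ and large $C_0$, we have $\sqrt M\epsilon\le c^{-1/2}/Q\le2|\kappa|c^{-1/2}$. Also $\kappa^2M^2=O(|\kappa|c^{-1/2})$. By (7), uniformly on the circle,

$$u_i=\sqrt{c/y_{d_i}}\,p_i+O(|\kappa|c^{-1/2}),$$

$$|u_i|^2-1=-\kappa(d_i-\bar m)+O(|\kappa|c^{-1/2}).$$

Since $\|u_i-z^{d_i}\|_\infty<1$, Rouché's theorem and (6) show that the index is $\nu$. By (6) and the triangle inequality,

$$\sqrt F\le|\kappa|\big(\sqrt Q+O(\sqrt M)\big)=\frac{|\nu|}{\sqrt Q}\Big(1+O\big((MN)^{-1/2}\big)\Big). \tag{14}$$

*3) Minimization:* For small $\delta_0$, (14) gives $F<1/(8M)$. The waveform matrices with $F\le1/(8M)$ and index $\nu$ thus form a nonempty compact set. A minimizer on this set is a local minimizer on the manifold, because all nearby points have the same index. Its value satisfies (12) by (13) and (14).

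If $|\nu|\ge1$, this value is at least $1/(2Q)$ by (13). For an unobstructed pair, the design in Theorem 2(a) has $F=O(NM\epsilon^2)=O(M/Q^2)$, which is smaller. For an obstructed pair, (14) with $\nu=1/2$ gives a smaller value. In the latter case a global minimizer has an index of modulus at least $1/2$, so (13) proves the last assertion. □

## VI. Conclusions

Exactly flat orthogonal waveforms exist only when $M$ divides $N$. For $N\ge C_0M$, the only obstacle to flatness with error exponentially small in $M$ is the parity of $N(M-1)$. When it is present, it raises the worst-case single-target coherence by asymptotically $1/(MN)$. For $M\ge12$ in the same range of $N$, the winding index also creates non-global local minima of $F$, even when an exactly flat design exists.

Two cases remain open. For $M<N<C_0M$, where the code lengths simulated in [1] lie, we have proved only the lower bounds. For unobstructed pairs in which both $r/M$ and $\log(N/M)/\log M$ tend to zero, our two exponents need not have the same order.

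## Appendix
## Proof of Lemma 4

Expand each $\xi^l$ in powers of $z$. Then $[z^k]\Pi$ is a sum of terms $\Xi\prod_lE_{k_l}$, taken over nonzero integers $k_1,\dots,k_s$ with sum $k$, where

$$\Xi=\sum_{m\in\mathcal I}t^m\prod_l\xi^l_{m,k_l}.$$

We decompose each term linearly in $\Xi$. We use the fact that $E_a/E_{\pm1}$ is a Laurent polynomial with $|E_a/E_{\pm1}|_1=|a|$.

For $k=0$, divide $E_{k_1}$ by $E_1$ and $E_{k_2}$ by $E_{-1}$. The term becomes $E_1E_{-1}X$, with

$$|X|_\infty\le2^s|\Xi|_\infty\prod_lk_l^2. \tag{15}$$

For $k\in\mathcal K$, order the integers so that $|k_1|$ is largest. Put $\Sigma=\sum_l|k_l|$ and $k'=k_1-k=-(k_2+\dots+k_s)$. The identities

$$E_{k_1}=E_{k'}+t^{-k'}E_k,\qquad E_{-1}=E_{k-1}-tE_k$$

give $\prod_lE_{k_l}=E_kX'+E_1E_{k-1}Y'$, where

$$Y'=\frac{E_{k'}E_{k_2}}{E_1E_{-1}}\prod_{l\ge3}E_{k_l},\qquad X'=t^{-k'}\prod_{l\ge2}E_{k_l}-tE_1Y' .$$

The exponents of $Y'$ lie in $[-2\Sigma,2\Sigma]$, and

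$$|X'|_1,\ |Y'|_1\le2^s(1+|k'k_2|)\le2^ss\prod_{l\ge2}k_l^2 .$$

The largest frequency $k_1$ does not appear in this bound.

It remains to move $\Xi Y'$ into $I_k$. Since $k\le M/3$, the set $I_k$ meets every residue class modulo $k$. Move each coefficient of $\Xi Y'$ that lies outside $I_k$ to the nearest congruent position inside, and call the result $Y$. At most $8\Sigma/k$ coefficients move in each class.

The difference $\Xi Y'-Y$ sums to zero on each class. It therefore equals $E_kU$, where $U$ is finitely supported and its coefficients are partial sums along the classes. Thus $|Y|_\infty$ and $|U|_\infty$ are at most $16(\Sigma/k)|\Xi|_\infty|Y'|_1$. With $X=\Xi X'+E_1E_{k-1}U$, we obtain

$$\Xi\prod_lE_{k_l}=E_kX+E_1E_{k-1}Y .$$

Because $k\Sigma\le s^2k_1^2$,

$$k^2\big(|X|_\infty+|Y|_\infty\big)=O(2^ss^3)\,|\Xi|_\infty\prod_lk_l^2 . \tag{16}$$

Finally, multiply (15) by $\Lambda^2$ and (16) by $\Lambda^k$. Both factors are at most $\prod_l\Lambda^{|k_l|}$. Summing over all tuples gives (4). The sums converge uniformly and each term is finitely supported, so the resulting sequences tend to zero at $\pm\infty$. □
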